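\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Num}{\mathit{Num}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Accuracy Floor of One-Sided Neighbor Sampling\\ in Few-Iteration Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed optimization algorithm can save communication by letting each node read only $\Num$ randomly sampled neighbors per iteration. We study the accuracy that any such algorithm can reach in $K$ iterations if a node is not told that it has been read. Each node posts one $B$-bit message per iteration, and sampling probabilities are capped. Otherwise the algorithm is arbitrary: it may use identities, shared randomness, unlimited memory and adaptive importance sampling. We prove an error lower bound on every graph, which already holds for scalar quadratic objectives. On the complete graph with $N$ nodes, with polylogarithmic $B$ and sampling probabilities at most $N^{-1+o(1)}$, it has two consequences. First, for $\Num=N^{\alpha}$ with fixed $0<\alpha\le1/3$ and $1+1/\alpha\le K=o(\log N/\log\log N)$, the optimal mean squared error on these objectives is $N^{\pm o(1)}/(N\cdot\Num)$, and plain averaging attains it. Second, for fixed $0<\alpha<1/2$, an error below $1/N$ requires $\Omega(\log N/\log\log N)$ iterations. A constant number of iterations suffices if each node is told only how many times it was read.
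\end{abstract}

\section{Introduction}
In distributed optimization, $N$ nodes of a network hold functions $f_1,\dots,f_N$ and cooperate to solve
\begin{equation}\label{prob}
\min_{x}\ \sum_{j=1}^N f_j(x).
\end{equation}
The decentralized alternating direction method of multipliers (ADMM) \cite{mateos} is a standard solver, and it converges linearly for smooth strongly convex functions \cite{shi}. It uses every link in every iteration, which is expensive in a dense network.

One way to lower this cost is to censor uninformative transmissions \cite{coca}. Another is to sample. In the SCCD-ADMM algorithm of Tian et al.\ \cite{sccd}, each node draws $\Num$ neighbors by importance sampling, reads their variables and updates its own. The value of $\Num$ is found by a heuristic search. The authors point out that the best trade-off between communication and computation could be computed if convergence were known as a function of $\Num$.

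In this paper we ask that question for all algorithms with this kind of access: what accuracy can $K$ iterations with $\Num$ reads each achieve? The access is \emph{one-sided}, since a read changes only the reader. Some nodes are therefore counted more often than others, and this is known to bias linear consensus iterations \cite{fz,fh}. It is not clear that the bias is unavoidable. Nodes could label their messages, keep tables, discard duplicates or relay acknowledgments. Indeed, Liang et al.\ \cite{pulm} recently obtained exact convergence from one-sided reads, at the price of $N$ extra numbers in every message. We show that much shorter messages cannot remove the bias in few iterations.

The lower bounds closest to ours rest on restrictions that are absent here. Hendrickx and Tsitsiklis \cite{ht} assume anonymous nodes. Kuhn and Oshman \cite{ko} use worst-case directed graphs with a narrow cut. The bounds in \cite{gks,bnfk} concern messages corrupted by noise. Raz and Zhan \cite{rz} and Dinur \cite{dinur} treat one processor that samples its input and has little memory, whereas one round of our messages can describe the entire input. For general algorithms in our model, the only earlier bound known to us is the elementary one: an output depends on at most $(\Num+1)^K$ inputs. It says nothing after a constant number of iterations when $\Num=N^\alpha$.

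Our proof uses two known ideas. As in \cite{dinur,blanc}, a short message says little about which samples were seen. As in disagreement percolation \cite{vdbm}, we couple two executions and follow the set of nodes on which they differ. The new part is to make this set grow by a factor polynomial in $KB$ per iteration, although each of its members is read about $\Num$ times.

Our contributions are the following.
\begin{itemize}
\item For $B$-bit posted messages and capped sampling probabilities, we prove an error lower bound for arbitrary algorithms on every graph (Theorem~\ref{thm:lower}).
\item On the complete graph, we determine the optimal error for quadratic objectives up to a factor $N^{o(1)}$, when $\Num=N^\alpha$ with $\alpha\le1/3$, $K\ge1+1/\alpha$ and $K\log(2KB)=o(\log N)$ (Corollary~\ref{cor:floor}).
\item For $\alpha<1/2$ and polylogarithmic $B$, we show that one read counter per node lowers the number of iterations needed for error below $1/N$ from $\Omega(\log N/\log\log N)$ to a constant (Corollary~\ref{cor:sep}).
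\end{itemize}

Section~\ref{sec:prelim} gives the model. Section~\ref{sec:alg} describes two simple algorithms. Section~\ref{sec:analysis} proves the upper and lower bounds, Section~\ref{sec:eval} compares them, and Section~\ref{sec:concl} concludes. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

\section{Preliminary}\label{sec:prelim}
\subsection{Network Model and Assumptions}
The network is an undirected graph with $N\ge16$ nodes. Node $j$ has neighbor set $\mathcal N_j$, and $d=\max_j|\mathcal N_j|$. Self-loops are allowed. In the complete graph we include them, so that $d=N$. An algorithm runs for $K\ge1$ synchronous iterations, and then each node $j$ outputs an estimate $\hat x_j$.

\begin{assumption}\label{as:post}
At the start of each iteration, every node posts one string of $B\ge2+\log_2N$ bits. The string may depend arbitrarily on the graph, the node's identity and function, shared and private randomness, and everything the node has read so far.
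\end{assumption}
\begin{assumption}\label{as:sample}
After posting, node $j$ uses its history to choose a distribution $(w_{ju})_{u\in\mathcal N_j}$ with $w_{ju}\le\rho/d$ and a number of reads that is at most $\Num$. That many neighbors are drawn independently from this distribution, with fresh randomness. Node $j$ learns their identities and their current postings.
\end{assumption}
\begin{assumption}\label{as:silent}
A node receives no other information. In particular, it is not notified when it is read.
\end{assumption}

Memory and computation are unlimited. The parameter $\rho\ge1$ limits how far the sampling may concentrate, and $\rho=1$ is uniform sampling on a regular graph. Some limit is needed, since otherwise the nodes could follow a fixed spanning tree.

Our instances are the quadratics
\begin{equation}\label{quad}
f_j(x)=\tfrac12(x-v_j)^2,\qquad v\in\{0,1\}^N,\qquad x^*=\frac1N\sum_jv_j .
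\end{equation}
They have condition number one. A lower bound for them applies to every class of smooth strongly convex problems that contains them.

\subsection{Distributed ADMM with Sampled Neighbors}
In \cite{sccd}, node $j$ updates its dual variable by adding a multiple of
\[
\frac1{\Num}\sum_{u\ \text{sampled by}\ j}\frac{x_j-x_u}{w_{ju}},
\]
and then solves a local proximal problem. The weights $w_{ju}$ are computed from a table of previously read values. The sampled node $u$ makes no opposite update. It is triggered to transmit, but its update does not use this fact. Hence the algorithm fits Assumptions~\ref{as:post}--\ref{as:silent} when its posted vectors have $B$ bits and its weights respect the cap. The table and the search for $\Num$ are both permitted.

\section{Algorithm Derivation}\label{sec:alg}
The following two rules for (\ref{quad}) serve as benchmarks. Both run on the complete graph with $\Num\ge2$ uniform reads per iteration. Both are standard in form.

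\subsection{Update Rule Without Feedback}
Node $j$ starts from $x_j=v_j$, posts $x_j$, and updates
\begin{equation}\label{plain}
x_j\leftarrow\frac1{\Num}\sum_{u\ \text{sampled by}\ j}x_u .
\end{equation}

\subsection{Update Rule with Read Counts}
Suppose, contrary to Assumption~\ref{as:silent}, that node $j$ learns the number $n_j$ of times it was read in the current iteration. It can then conserve mass, as in push-sum \cite{kdg}. It starts from $(z_j,\omega_j)=(v_j,1)$, posts this pair, and updates
\begin{equation}\label{count}
(z_j,\omega_j)\leftarrow\frac1{\Num}\sum_{u\ \text{sampled by}\ j}(z_u,\omega_u)+\Big(1-\frac{n_j}{\Num}\Big)(z_j,\omega_j).
\end{equation}
It outputs the multiple of $1/N$ nearest to $z_j/\omega_j$, or $0$ if $\omega_j=0$.

\section{Performance Analysis}\label{sec:analysis}
We first analyze the benchmarks. We then state the lower bound and derive it from a bound on the sensitivity of an algorithm to one input.

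\subsection{Upper Bounds}
\begin{theorem}\label{thm:upper}
Consider (\ref{quad}) on the complete graph.

\emph{a)} After $K$ iterations of (\ref{plain}), every node has $\E(x_j-x^*)^2\le\Num^{-K}+2/(N\cdot\Num)$.

\emph{b)} Let $\Num=\lceil N^\alpha\rceil$ with fixed $\alpha\in(0,1)$. After $K=\lceil4/\alpha\rceil$ iterations of (\ref{count}), all nodes output $x^*$ with probability $1-o(1)$.

For constant $K$ and $\Num\le N$, both rules use $O(\log N)$-bit messages.
\end{theorem}
\begin{proof}
a) Let $V_k$ be the empirical variance of the values after $k$ iterations. Then $V_0\le1$ and $\E V_{k+1}\le\E V_k/\Num$. The network average is a martingale, and its increment in iteration $k+1$ has conditional variance $V_k/(N\cdot\Num)$. Thus
\[
\E(x_j-x^*)^2=\frac{\E V_{K-1}}{\Num}+\sum_{k=0}^{K-2}\frac{\E V_k}{N\cdot\Num},
\]
which gives the claim.

b) The vector $r=z-x^*\omega$ obeys the same linear rule, and its sum stays zero. Since $n_j$ is binomial with mean $\Num$, the two terms of its update have conditional second moments $\|r\|^2/(N\cdot\Num)$ and at most $r_j^2/\Num$. Hence $\E\|r\|^2\le N(4/\Num)^K$ at the end, and $\|r\|_\infty<1/(4N)$ with probability $1-o(1)$. By the Chernoff bound, with probability $1-o(1)$ we also have $|n_j/\Num-1|\le1/(4K)$ for all nodes and iterations. Induction then gives $|\omega_j-1|\le3k/(8K)$ after $k$ iterations. Therefore $|z_j/\omega_j-x^*|<1/(2N)$.

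All posted numbers are multiples of $\Num^{-K}$ of magnitude at most $(N+2)^K$, which bounds the message length.
\end{proof}

\subsection{The Lower Bound}
Rule (\ref{plain}) has an error term $1/(N\cdot\Num)$ that does not decrease with $K$. Our main theorem gives a floor for every one-sided algorithm. Define
\begin{equation}\label{hp}
h=\rho\,\big(2\Num+16\ln(NK)\big),\qquad p=h/d .
\end{equation}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Suppose that
\[
m^*:=\frac{\min\{\sqrt{d/h},\ d/h^2\}}{(2KB)^{C_0K}}\ \ge\ 1 .
\]
Then for every algorithm satisfying Assumptions~\ref{as:post}--\ref{as:silent}, there are an instance (\ref{quad}) and a node $j$ such that
\[
\PP\big(|\hat x_j-x^*|\ge m^*/N\big)\ge\tfrac14 .
\]
\end{theorem}

We prove it in a \emph{link model}. Call a pair $e=(u,s)$, consisting of a node and an iteration, an \emph{entry}. In iteration $s$, node $j$ reads the entry $(u,s)$ with probability $p_{je}=p_{ju}:=p\,\one[u\in\mathcal N_j]$, independently over all $j,u,s$. The output of a node is treated as one more $B$-bit posting, so there are $L=K+1$ postings per node. Let $v^{\oplus i}$ denote $v$ with bit $i$ flipped.

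\begin{theorem}\label{thm:sens}
Consider any algorithm in the link model with $1\le h\le d$. Let $Q_j(v)$ be the law of the last posting of node $j$ on input $v$. For independent uniform $v$, $i$ and $j$,
\[
\E\,\big\|Q_j(v)-Q_j(v^{\oplus i})\big\|_{\TV}\le(2KB)^{CK}\big(\sqrt p+ph\big).
\]
\end{theorem}

The next three subsections prove Theorem~\ref{thm:sens}. We couple the postings on inputs $v$ and $v^{\oplus i}$, and leave the reads hidden. Small changes in the law of a posting are absorbed by the coupling. Large changes create disagreements, which we charge to weights whose total is bounded by an entropy inequality. A disagreement created in one execution may be amplified in the other, so we must also compare the weights of the two executions.

\subsection{Posterior Weights}
By convexity of total variation, we may fix the shared randomness. We also replace each posting, independently with probability $1/(N^2L)$, by a uniformly random string. This moves each output law by at most $1/N\le\sqrt p$. Put
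\[
\ell=4L^2B,\qquad\lambda=2\ell^2 .
\]

Let $\Pi_t$ be the \emph{board} formed by the first $t$ postings of all nodes. Let $\xi_j$ consist of all read indicators and private coins of node $j$. Fix an input and a board, and let node $j$ read from that board. Define $\mu_{j,t}$ as the law of $\xi_j$ conditioned on the event that the first $t$ postings of $j$ agree with the board.

The event that an execution produces $\Pi_t$ is the intersection of these $N$ events. Hence, given $\Pi_t$, the $\xi_j$ are independent with laws $\mu_{j,t}$. Because of the added noise, the agreement event of node $j$ has probability in $[\exp(-\ell),1]$ for every value of its read indicators. We write $\mu_{j,t}(e)$ for the posterior probability that $j$ reads $e$.

\begin{lemma}\label{lem:entropy}
Let $\cT$ be a set of entries, and let $F$ be an event of positive probability determined by the reads of $j$ in $\cT$.

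\emph{a)} $\sum_{e\notin\cT}\big(\sqrt{\mu_{j,t}(e\mid F)}-\sqrt{p_{je}}\big)^2\le\ell$.

\emph{b)} Let $R$ count the entries of $\cT$ that $j$ reads. If $p|\cT|\le1/2$ and $F$ is the event that $j$ reads some entry of a given subset of $\cT$, then $\mu_{j,t}[R-1\mid F]\le\ell+1$.
\end{lemma}
\begin{proof}
Under $\mu_{j,t}(\cdot\mid F)$, the read indicators have density at most $\exp(\ell)$ relative to their prior law given $F$. The Kullback--Leibler (KL) divergence is thus at most $\ell$.

a) Under the prior given $F$, the indicators outside $\cT$ are independent with means $p_{je}$. So the divergences of their marginals sum to at most $\ell$. Each of these divergences is at least the corresponding square in the statement.

b) Under the prior, condition on the first entry of the subset that is read. Then $R-1$ is a sum of independent Bernoulli variables with total mean at most $1/2$, so $\ln\E[\exp(R-1)\mid F]\le1$. The Donsker--Varadhan inequality gives the claim.
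\end{proof}

Define
\[
a_{j,t}(e)=\Big(\sqrt{\mu_{j,t}(e)}-\sqrt{p_{je}}\Big)^2,
\]
so that
\begin{equation}\label{marg}
\mu_{j,t}(e)\le2p_{je}+2a_{j,t}(e).
\end{equation}
Let $\nu_{j,t}$ be the law of the $t$-th posting of $j$ given $\Pi_{t-1}$. Let $\bar a_{j,t}(e)$ be the mean of $a_{j,t}(e)$ when that posting is drawn from $\nu_{j,t}$. For a \emph{horizon} $T\in\{0,\dots,L\}$, define an $N\times N$ matrix and a vector by
\[
A_{ju}=\frac{p_{ju}}h+\sum_{s=1}^K\Big(\sum_{t=1}^{T}a_{j,t}(u,s)+\sum_{t=1}^{\min(T+1,L)}\bar a_{j,t}(u,s)\Big),
\qquad c=\sum_{k=0}^{\ell}(A^{\top}/\lambda)^k\one .
\]
Both depend only on the input and on $\Pi_T$. By Lemma~\ref{lem:entropy}a) with $\cT=\emptyset$, every row of $A$ sums to at most $1+2L\ell\le\lambda/2$. It follows that
\begin{equation}\label{cprop}
c\ge\one,\qquad\ip c\one\le2N,\qquad A^\top c\le\lambda c .
\end{equation}
For the last inequality, note that the entries of $(A^\top/\lambda)^{\ell+1}\one$ sum to at most $N2^{-\ell-1}\le1$.

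\begin{lemma}\label{lem:stable}
Let $p<1$. Consider two inputs and boards, labeled $+$ and $-$, that agree up to time $T$ on all nodes outside a set $D$. Let $\chi$ be the indicator vector of $D$. For every vector $y\ge0$,
\[
\ip{c^+}y\le3\ip{c^-}y+C\ell^3h\,\|y\|_\infty\ip{c^++c^-}\chi .
\]
\end{lemma}
\begin{proof}
Let $M=\min\{A^+,(1+1/\ell)A^-\}$ entrywise, and let $J=A^+-M$. We first show that
\begin{equation}\label{rowerr}
J\one\le\lambda\chi+C\ell^3h\,(A^+\chi+A^-\chi).
\end{equation}
Rows in $D$ are covered by the first term. Columns in $D$ contribute at most $A^+\chi$. Fix $j\notin D$, and let $\cT$ consist of all entries of nodes in $D$. Let $H$ be the event that $j$ reads an entry of $\cT$, and let $q^\pm=\mu^\pm_{j,t}(H)$. By (\ref{marg}), $q^\pm\le2Lh\,(A^\pm\chi)_j$.

Conditioned on $H^c$, the two posteriors equal the same law $\mu^0$. The map $z\mapsto(\sqrt z-\sqrt{z_0})^2$ is convex, so Lemma~\ref{lem:entropy}a) gives
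\[
\sum_{e\notin\cT}\Big(\sqrt{\mu_{j,t}^\pm(e)}-\sqrt{\mu^0(e)}\Big)^2
\le q^\pm\sum_{e\notin\cT}\Big(\sqrt{\mu_{j,t}^\pm(e\mid H)}-\sqrt{\mu^0(e)}\Big)^2\le4\ell q^\pm .
\]
Using $(z+z')^2\le(1+1/\ell)z^2+(1+\ell)z'^2$, we obtain
\begin{equation}\label{oneterm}
\sum_{e\notin\cT}\big(a^+_{j,t}(e)-(1+1/\ell)a^-_{j,t}(e)\big)_+\le C\ell^2(q^++q^-).
\end{equation}
This holds for every common value of the $t$-th posting of $j$.

For the averaged terms, put $\bar q^\pm=\mu^\pm_{j,t-1}(H)$. Averaging (\ref{marg}) gives $\bar q^\pm\le2Lh\,(A^\pm\chi)_j$. The two laws of the $t$-th posting coincide given $H^c$, so $\|\nu^+_{j,t}-\nu^-_{j,t}\|_{\TV}\le\bar q^++\bar q^-$. Integrate (\ref{oneterm}) against $\min\{\nu^+_{j,t},\nu^-_{j,t}\}$, and use $\sum_ea^+_{j,t}(e)\le\ell$ on the remaining mass. This gives (\ref{oneterm}) with $\bar a$ and $\bar q$ in place of $a$ and $q$. There are at most $2L$ terms in all, and $L^2\le\ell$, so (\ref{rowerr}) follows.

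Now let $c^M=\sum_{k=0}^\ell(M^\top/\lambda)^k\one$. Then $c^M\le c^+$ and $c^M\le3c^-$. We have
\[
(A^+)^k-M^k=\sum_{r+s=k-1}M^rJ(A^+)^s,\qquad (A^+/\lambda)^sy\le2^{-s}\|y\|_\infty\one .
\]
Therefore $\ip{c^+}y\le\ip{c^M}y+(2/\lambda)\|y\|_\infty\ip{c^M}{J\one}$. Insert (\ref{rowerr}), use $c^M\le3c^-$ on the term $A^-\chi$ and $c^M\le c^+$ on the other two, and apply (\ref{cprop}).
\end{proof}

Lemma~\ref{lem:stable} says that a vector with small entries has comparable weight in the two executions. We will apply it to the vector of probabilities of new disagreements.

\subsection{Coupling Two Executions}
Set
\begin{equation}\label{Sdef}
\Gamma=1000L\lambda,\qquad S=\min\big\{p^{-1/2},\ (C_1\ell^5\Gamma^Lph)^{-1}\big\},
\end{equation}
where $C_1\ge8$ is a sufficiently large absolute constant. We may assume $S\ge1$, since otherwise Theorem~\ref{thm:sens} is trivial. Note that $pLS\le phLS\le1/8$.

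Draw $v$ and $i$ uniformly. Side $+$ runs on $v$ and side $-$ runs on $v^{\oplus i}$. We generate the postings in steps $t=1,\dots,L$, together with increasing sets $D_t$ of \emph{marked} nodes, starting from $D_0=\{i\}$. Step $t$ is \emph{attempted} if all earlier steps succeeded and $|D_{t-1}|\le S$. After a successful step $t$, the nodes outside $D_t$ will have made the same postings on both sides.

\emph{Flags.} Suppose step $t$ is attempted. Put
\[
\cT_t=\{(u,s):1\le s<t,\ u\in D_s\},\qquad b_t=p|\cT_t|\le pLS .
\]
The two boards agree outside $\cT_t$. Consider one side and a node $j\notin D_{t-1}$. Let $R_{j,t}$ count the entries of $\cT_t$ that $j$ reads, and let $H_{j,t}=\{R_{j,t}\ge1\}$. Call $j$ \emph{exposed} at step $t$ if
\[
\alpha_{j,t}:=\sum_{e\in\cT_t}a_{j,t}(e)>b_t .
\]
Given the past, exposure is determined by the new posting of $j$. Node $j$ raises a \emph{flag} if it is exposed and $H_{j,t}$ occurs. Flags are only a device of the proof, and they do not affect any posting.

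The \emph{history} up to step $t$ consists of $v$, $i$, and the postings, flags and successes up to that step on both sides. Let $P_j$ be the law of the pair (new posting, flag) of node $j$ on one side, given that side's board and the earlier flags of $j$. Marked nodes raise no further flags. Let $y_j$ be the probability of a flag under $P_j$.

\emph{A small correction.} Let $j\notin D_{t-1}$, and let $t'<t$ be its last exposure on this side. Put $F=H_{j,t'}^c$, or let $F$ be the sure event if there was no exposure. Since $j$ has raised no flag, the conditional law of $\xi_j$ is $\mu_{j,t-1}(\cdot\mid F)$. Note that $H_{j,t}^c\subseteq F$.

Let $\nu^0_j$ be the law of the new posting under $\mu_{j,t-1}(\cdot\mid H_{j,t}^c)$. \emph{This law is the same on both sides.} Define $\tilde P_j$ by keeping $P_j$ on flagged outcomes, and giving the unflagged posting $m$ probability $(1-y_j)\nu_j^0(m)$. For $j\in D_{t-1}$, put $\tilde P_j=P_j$ and $y_j=0$.

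\emph{The step.} We join three couplings into a Markov chain
\[
O^+\ \text{--}\ \tilde O^+\ \text{--}\ \tilde O^-\ \text{--}\ O^-,\qquad
O^\pm\sim\prod_jP_j^\pm,\quad\tilde O^\pm\sim\prod_j\tilde P^\pm_j .
\]
The two outer couplings are maximal. The middle one acts independently at each node. It draws the two flags independently. If $j\notin D_{t-1}$ and neither flag is raised, it gives both sides one common posting from $\nu_j^0$. Otherwise it draws the two postings independently from their laws given the flags.

The actual postings and flags are $O^\pm$. The step \emph{succeeds} if $O^+=\tilde O^+$ and $O^-=\tilde O^-$. Then $D_t$ is obtained by adding to $D_{t-1}$ all nodes flagged on either side. If a step is not attempted, each side draws its postings independently of the other side, from their conditional laws, and no flags are raised.

The same joint law can be generated as follows. Draw all the $\xi_j$ of side $+$ in advance, and compute $O^+$ from them at each step. Draw the rest of the chain from its conditional law given $O^+$, with fresh randomness. These extra draws depend on the $\xi_j$ only through the history. So, given the history and any later postings of side $+$, the $\xi_j$ are independent, and each is conditioned only on its own postings and flags. By induction, $O^+$ has the required law. The same description holds for side $-$. In particular, on either side:
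\begin{itemize}
\item the input and board form a true execution, independent of $i$;
\item the reads of iteration $s$ are independent of the earlier reads and of the history up to step $s$.
\end{itemize}

Let $\chi_t$ be the indicator vector of $D_t$.

\begin{lemma}\label{lem:step}
Suppose step $t$ is attempted, and fix a side and a node $j\notin D_{t-1}$. For a horizon $T\ge t-1$, put $g_j=(A\chi_{t-1})_j$ and $Y_j=\mu_{j,t-1}[(R_{j,t}-1)_+\mid F]$.

\emph{a)} $y_j\le5b_t$ and $y_j\le8g_j$.

\emph{b)} If $T\ge t$, then given the history up to step $t-1$ and this side's board $\Pi_T$, node $j$ raises a flag on this side at step $t$ with probability at most $4g_j$.

\emph{c)} $\KL(\tilde P_j\|P_j)\le Cb_t(\ell g_j+Y_j)$.
\end{lemma}
\begin{proof}
We drop the index $j$. By (\ref{marg}), for all $s\le t$ and all $\tau$,
\begin{equation}\label{hit}
\mu_\tau(H_s)\le2b_s+2\sum_{e\in\cT_s}a_\tau(e).
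\end{equation}
At an exposure we have $b_s<\alpha_s$. Taking $s=t'$ and $\tau=t-1$ gives
\begin{equation}\label{Fc}
\mu_{t-1}(F^c)\le4g .
\end{equation}
Also, conditioning on $F$ cannot increase the probability of an event that contains $F^c$.

a) We have $\mu_{t-1}(H_{t-1}\mid F)\le4b_{t-1}$. Indeed, it vanishes if $j$ was exposed at step $t-1$, and otherwise (\ref{hit}) applies. (For $t=1$ there is nothing to prove, as $\cT_1=\emptyset$.) The reads of iteration $t-1$ still have their prior law, so they add at most $b_t$. Thus $y\le5b_t$.

Next, $\mu_t(H_t)\le4\alpha_t$ upon exposure, and the mean of $\alpha_t$ under $\nu_t$ is at most $g$. Removing the conditioning on $F$ costs at most $\mu_{t-1}(F^c)$. Hence $y\le4g+4g$.

b) The probability is zero without exposure. With exposure it is $\mu_T(H_t\mid F)\le\mu_T(H_t)\le4g$, by (\ref{hit}).

c) Write $b=b_t$, $H=H_t$ and $R=R_t$. Let $\nu'$ be the law of the new posting $m$ under $\mu_{t-1}(\cdot\mid F)$. Below, $\mu_t$ and $\alpha_t$ are functions of $m$. Put $\sigma(m)=0$ if $m$ exposes $j$, and $\sigma(m)=\mu_t(H\mid F)$ otherwise. By (\ref{hit}), $\sigma\le4b\le1/2$.

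In both cases, the $P$-probability of the unflagged posting $m$ is
\[
\frac{\mu_{t-1}(m,H^c\mid F)}{1-\sigma(m)}\ \propto\ \frac{\nu^0(m)}{1-\sigma(m)} .
\]
So $\nu^0$ is obtained from the law of $m$ given no flag by reweighting with $1-\sigma$. Bounding KL by $\chi^2$ divergence, and the variance by the second moment about $\sigma_0:=\sum_{e\in\cT_t}p_e\le b$, we get
\[
\KL(\tilde P\|P)\le4\,\E_{\nu'}(\sigma-\sigma_0)^2 .
\]

Suppose $m$ does not expose $j$, so that $\alpha_t\le b$. Then
\begin{align*}
|\sigma-\mu_t(H)|&\le\mu_t(F^c),\\
|\mu_t(H)-\mu_t[R]|&=\mu_t[(R-1)_+]\le\mu_t[(R-1)_+\mid F]+(\ell+1)\mu_t(F^c),\\
|\mu_t[R]-\sigma_0|&\le\sum_{e\in\cT_t}\Big(a_t(e)+2\sqrt{p_ea_t(e)}\Big)\le3\sqrt{b\alpha_t}.
\end{align*}
The second line uses Lemma~\ref{lem:entropy}b). Since also $|\sigma-\sigma_0|\le4b$, we conclude that
\[
(\sigma-\sigma_0)^2\le8b\Big((\ell+2)\mu_t(F^c)+\mu_t[(R-1)_+\mid F]\Big)+18b\min\{\alpha_t,1\}.
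\]
This also holds upon exposure, where the left side is at most $b^2$ and $b<\alpha_t$.

By (\ref{Fc}), $\|\nu'-\nu_t\|_{\TV}\le4g$. Hence $\E_{\nu'}\mu_t(F^c)\le8g$ and $\E_{\nu'}\min\{\alpha_t,1\}\le5g$. The remaining term has mean $Y$.
\end{proof}

\subsection{Proof of the Sensitivity Bound}
\begin{proof}[Proof of Theorem~\ref{thm:sens}]
Let $\varphi(z)=\min\{z,1\}$, which is subadditive on $[0,\infty)$. Let $\Omega_T$ be the event that steps $1,\dots,T$ are attempted and succeed. On $\Omega_T$, using the weights of horizon $T$, define
\[
Z_t=\ip{c^++c^-}{\chi_t},\qquad W_T=\max_{0\le t\le T}\Gamma^{T-t}Z_t/S .
\]
We track the quantity
\[
G_T=\PP(\Omega_T^c)+\E[\varphi(W_T)\one_{\Omega_T}].
\]
Note that $Z_T\ge|D_T|$. Also, $Z_0=c_i^++c_i^-$ is defined even outside $\Omega_T$. Each side is independent of $i$, so (\ref{cprop}) gives $\E Z_0\le4$.

\emph{Step 1: the weight of the marked set.} We claim that
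\begin{equation}\label{step1}
G_T\le2\PP(\Omega_T^c)+8\Gamma^T/S .
\end{equation}
For $1\le t\le T$, let $\Delta_t^+=\ip{c^+}{\chi_t-\chi_{t-1}}$ if step $t$ succeeds, and $0$ otherwise. Let $\mathcal G_t^+$ be generated by the history up to step $t-1$ and the board $\Pi_T^+$.

Given $\mathcal G_t^+$, flags on side $+$ are bounded by Lemma~\ref{lem:step}b). A flag on side $-$ in a successful step is also a flag in $\tilde O^-$. That flag has probability $y^-_j$, independently of $O^+$ and of the later postings of side $+$. With (\ref{cprop}), we obtain
\[
\E[\Delta_t^+\mid\mathcal G_t^+]\le U_t^+:=4\lambda\ip{c^+}{\chi_{t-1}}+\ip{c^+}{y^-}
\]
if step $t$ is attempted. Otherwise put $U_t^+=0$. Define $\Delta_t^-$, $\mathcal G_t^-$ and $U_t^-$ symmetrically.

On $\Omega_T$, apply Lemma~\ref{lem:stable} with $D=D_T$. Lemma~\ref{lem:step}a) gives $\|y^-\|_\infty\le5pLS$ and $\ip{c^-}{y^-}\le8\lambda\ip{c^-}{\chi_{t-1}}$. Hence, and by symmetry,
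\[
U_t^\pm\le28\lambda Z_{t-1}+\eta Z_T,\qquad\eta=C\ell^4phS .
\]
We choose $C_1$ in (\ref{Sdef}) so that $8L\eta\Gamma^L\le1/4$. Since $1+224L\lambda\le\Gamma/4$, on $\Omega_T$ we have
\begin{equation}\label{half}
\Gamma^{T-t}\big(Z_{t-1}+8L\max\{U_t^+,U_t^-\}\big)/S\le W_T/2 .
\end{equation}

Let $X_t^\pm=2\Gamma^{T-t}\Delta_t^\pm\,\one[\Delta_t^\pm>4LU_t^\pm]/S$. On $\Omega_T$ we have $Z_t=Z_{t-1}+\Delta_t^++\Delta_t^-$, so (\ref{half}) gives
\[
\Gamma^{T-t}Z_t/S\le(W_T+X_t^++X_t^-)/2 .
\]
Considering the index at which the maximum in $W_T$ is attained, we get
\begin{equation}\label{Wb}
W_T\le\Gamma^TZ_0/S+\sum_{t=1}^T(X_t^++X_t^-).
\end{equation}
By Markov's inequality,
\[
\E[\varphi(X_t^\pm)\mid\mathcal G_t^\pm]\le\min\Big\{\frac1{4L},\frac{2\Gamma^{T-t}U_t^\pm}S\Big\}
=\frac1{4L}\,\varphi\Big(\frac{8L\Gamma^{T-t}U_t^\pm}S\Big).
\]
The last factor is at most $\varphi(W_T)$ on $\Omega_T$ by (\ref{half}), and at most $1$ elsewhere. So $\E\varphi(X_t^\pm)\le G_T/(4L)$. Applying $\varphi$ to (\ref{Wb}) yields $G_T\le\PP(\Omega_T^c)+4\Gamma^T/S+G_T/2$, which is (\ref{step1}).

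\emph{Step 2: failure of the next step.} Let $T<L$. We claim that
\begin{equation}\label{step2}
\PP(\Omega_{T+1}^c)\le C\ell^3\max_{s\le T}G_s .
\end{equation}
If step $T+1$ is not attempted, then $\Omega_T$ fails or $W_T>1$. This has probability at most $G_T$.

Suppose it is attempted, and consider one side. Let $Y=\sum_{j\notin D_T}Y_j$, and put $Y=0$ if the step is not attempted. By (\ref{cprop}), $\sum_jg_j\le\lambda Z_T$. Moreover $b_{T+1}\le pLZ_T$ and $\sqrt p\le1/S$. Pinsker's inequality and Lemma~\ref{lem:step}c) show that the outer coupling on this side fails with conditional probability at most
\begin{equation}\label{soft}
\varphi\Big(C\sqrt{pLZ_T(\ell\lambda Z_T+Y)}\Big)\le C\ell^2\big(\varphi(W_T)+Y/S\big).
\end{equation}

It remains to bound $\E Y$. For $1\le s\le T$, call $(u,s)$ \emph{active} if $\Omega_s$ holds, $|D_s|\le S$ and $u\in D_s$. There are at most $LS$ active entries. Their expected number is at most $S\sum_{s\le T}G_s$, because $\varphi(W_s)\ge|D_s|/S$ whenever iteration $s$ has an active entry.

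Now $Y_j$ is the conditional mean of $(R_{j,T+1}-1)_+$ given the history. So $\E Y$ is at most the expected number of triples $(j,e,e')$ in which $j$ reads two active entries $e<e'$, ordered first by iteration. Whether an entry is active is decided before it is read. Summing first over $e'$ gives a factor of at most $pLS$. Each active $e$ has at most $pd=h$ readers in expectation. Thus
\[
\E Y\le pLS\cdot h\cdot S\sum_{s\le T}G_s\le LS\max_{s\le T}G_s .
\]
Together with (\ref{soft}) for both sides, this proves (\ref{step2}).

\emph{Step 3: conclusion.} We have $G_0\le4/S$. Induction with (\ref{step1}) and (\ref{step2}), where $\Gamma\le C\ell^3$, gives $G_L\le(C\ell^3)^L/S$. On $\Omega_L$, the last postings agree outside $D_L$. Since $S\le p^{-1/2}\le N$, we have $|D_L|/N\le\varphi(W_L)$. A uniformly chosen node therefore has different last postings on the two sides with probability at most $G_L$. Substitute (\ref{Sdef}), and add $2/N$ for the noise that we inserted.
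\end{proof}

\subsection{Proof of the Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The hypothesis implies $1\le h\le d$. We first simulate the algorithm in the link model. In each iteration, node $j$ wants independent Poisson counts with means $(h/\rho)w_{ju}\le p$. Such a count is positive with probability at most $p$. So $j$ can generate it with private coins in such a way that it is positive only if $j$ reads $u$ in the link model.

In random order, the resulting list consists of independent draws from $(w_{ju})$. It has fewer than $\Num$ elements with probability at most $\exp(-h/(8\rho))\le(NK)^{-2}$. The whole simulation thus fails with probability at most $1/N$.

As the last posting, use $\lfloor2N\hat x_j\rfloor$ clipped to $[0,2N]$. This fits in $B$ bits. By Theorem~\ref{thm:sens}, the average sensitivity of this posting in the original algorithm is at most
\[
\varepsilon=(2KB)^{CK}(\sqrt p+ph)\ \ge\ N^{-1/2}.
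\]

Let $\bar Q_k$ be the joint law of a uniform node and its last posting, when $v$ is uniform with exactly $k$ ones. Let $\beta_k$ be the $\mathrm{Binomial}(N-1,1/2)$ probability of $k$. The pair $\{v,v^{\oplus i}\}$ joins levels $k$ and $k+1$ with probability $\beta_k$, and its endpoints are then uniform on those levels. By convexity,
\[
\sum_k\beta_k\|\bar Q_k-\bar Q_{k+1}\|_{\TV}\le\varepsilon .
\]
We have $\beta_k\ge1/(C\sqrt N)$ on $2\lfloor\sqrt N\rfloor$ consecutive central values of $k$. For an integer $1\le m\le\sqrt N$, this range contains at least $\lfloor\sqrt N\rfloor/m$ disjoint blocks of length $m$. One of them gives a $k$ with
\[
\|\bar Q_k-\bar Q_{k+m}\|_{\TV}\le C_2m\varepsilon,
\]
for an absolute constant $C_2\ge1$.

Take $m=\lfloor1/(2C_2\varepsilon)\rfloor$, which is at most $\sqrt N$. If $C_0$ is large enough, then $m\ge2m^*$. The event $N\hat x_j\ge k+m/2$ is determined by the last posting. So either it has probability at least $1/4$ at level $k$, or its complement has probability at least $1/4$ at level $k+m$. In both cases the error is at least $m/(2N)\ge m^*/N$. Averaging gives a fixed $v$ and a fixed $j$.
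\end{proof}

\section{Evaluation of the Bounds}\label{sec:eval}
We now compare the bounds as $N\to\infty$. In both corollaries the graph is complete, $\Num=\lceil N^\alpha\rceil$ with $\alpha$ fixed, and $\rho=N^{o(1)}$.

\subsection{Convergence}
\begin{corollary}\label{cor:floor}
Let $0<\alpha\le1/3$, $K\ge1+1/\alpha$, $B\ge C\log N$ and $K\log(2KB)=o(\log N)$. Among algorithms satisfying Assumptions~\ref{as:post}--\ref{as:silent}, the smallest possible value of $\max_{v,j}\E(\hat x_j-x^*)^2$ on (\ref{quad}) lies between
\[
\frac{N^{-o(1)}}{N\cdot\Num}\qquad\text{and}\qquad\frac3{N\cdot\Num}.
\]
\end{corollary}
\begin{proof}
Here $h=N^{\alpha+o(1)}$ and $1-2\alpha\ge(1-\alpha)/2$. So $m^*=N^{(1-\alpha)/2-o(1)}$, and Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, run (\ref{plain}) for $\lceil1+1/\alpha\rceil$ iterations, which needs $2\log_2N+O(1/\alpha)$ bits per message, and apply Theorem~\ref{thm:upper}a).
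\end{proof}

Plain averaging reaches the floor after a constant number of iterations. In this range of $K$, further iterations, dual variables, tables of old messages and importance sampling together gain at most a factor $N^{o(1)}$.

\subsection{Cost of High Accuracy}
\begin{corollary}\label{cor:sep}
Let $0<\alpha<1/2$ and $B=(\log N)^{O(1)}$. Suppose that an algorithm satisfying Assumptions~\ref{as:post}--\ref{as:silent} has error below $1/N$ with probability greater than $3/4$, at every node and on every instance (\ref{quad}). Then $K=\Omega(\log N/\log\log N)$. With read counts, $\lceil4/\alpha\rceil$ iterations and $O(\log N)$-bit messages suffice.
\end{corollary}
\begin{proof}
If $K\le\gamma\log N/\log\log N$ for a small constant $\gamma>0$, then $m^*\ge1$ for large $N$. Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}b).
\end{proof}

In the cost model of \cite{sccd}, every iteration incurs one local computation per node and one round of delay. With read counts, a large $\Num$ buys a constant number of iterations. Without them, no $\Num\le N^{1/2-\Omega(1)}$ does.

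\subsection{Impact of Network Topology}
Theorem~\ref{thm:lower} involves the graph only through $d$, and the sampling rule only through $h$. It does not rely on a bottleneck. For example, the degrees of an Erd\H os--R\'enyi graph with constant edge probability are all of order $N$ with high probability. The lower bounds in both corollaries then hold unchanged. We have proved the matching upper bounds only for the complete graph.

\section{Conclusion}\label{sec:concl}
We have shown that one-sided neighbor sampling with capped probabilities and $B$-bit posted messages has an accuracy floor for all algorithms that run for few iterations. On the complete graph, and in the range of Corollary~\ref{cor:floor}, this floor is the error of plain averaging up to a factor $N^{o(1)}$. One read counter per node removes it.

The theorem has two limits. It is void once $(2KB)^{C_0K}$ exceeds $\sqrt d$, so it does not rule out exact computation in polylogarithmically many iterations. It is also void for $\Num\ge\sqrt d$, and we have shown it to be tight only for $\Num\le N^{1/3}$. We leave open whether the floor persists beyond these ranges.

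\end{document}
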